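# The Exact Cost of Frozen Basis Vectors in Adaptive Rank-One Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive rank-one matrix completion (AROMC) adds one basis vector per iteration, freezes it, and refits all weight vectors. With missing entries, each frozen vector is slightly wrong. We ask how much error this leaves and what the later basis vectors represent, and we answer both questions for noise-free incoherent matrices under random sampling. Let $s_1\ge\cdots\ge s_r$ be the normalized singular values, $n$ the number of columns, $p$ the sampling rate and $\delta=\sqrt{(1-p)/(pn)}$. We prove that the recovery error after $k$ exactly solved iterations equals, up to constants, the $k$th largest of the numbers $s_b\delta^{\ell}$ with $b\ge2$ and $\ell\ge0$. The result holds for fixed $r$ and $k$ from $n^{1+\gamma}$ observations, for any $\gamma>0$ and any condition number, without regularization or sample splitting. For rank two, the surplus basis vectors are the second singular vector multiplied entrywise by successive Hermite polynomials of the sampling fluctuation. This yields the leading term of the error in every entry.**

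***Index Terms*—Low-rank matrix completion, rank-one approximation, basis vector, recovery error, Hermite polynomial**

## I. Introduction

Matrix completion estimates a low-rank matrix from some of its entries. One group of methods optimizes all components jointly. Nuclear norm minimization [2] and alternating minimization [3] recover incoherent matrices from random samples, and stagewise or multiscale schemes [4]–[6] weaken or remove the dependence on the condition number. These methods keep revising the directions that they found earlier.

A second group adds one rank-one term at a time and retains the earlier directions. Orthogonal rank-one matrix pursuit (OR1MP) [7] converges linearly on the observed entries, but its guaranteed contraction factor tends to one as the matrix grows. Stronger greedy bounds [8]–[10] assume restricted strong convexity. This fails for entry sampling, because a matrix supported on one unobserved entry has rank one. Bhaskara *et al.* [11] avoid that assumption at the price of an additive error. Vandchali *et al.* [12] bound the propagation of numerical errors in sequential rank-one regression, where exact steps incur no error.

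Wang, Li, So and Zoubir [1] proposed AROMC, which freezes the left factors and refits all right factors. They state a linear convergence bound and a comparison with OR1MP, both for the observed residual. Those results do not determine the error on the missing entries, nor what happens when the number of basis vectors reaches and passes the true rank.

In this paper, we determine the error caused by freezing. Our contributions are:

1) We give matching upper and lower bounds on the recovery error after each fixed number of iterations, with constants independent of the singular values. In particular, any inverse polynomial accuracy is reached in a bounded number of iterations, whereas the bound of [7] needs order $n\log n$.
2) We find the leading constant of the error at the true rank, and the sampling threshold above which $r$ basis vectors resolve the weakest component.
3) For rank two, we identify every basis vector and every entry of the error to leading order.

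Section II fixes notation and recalls the algorithms. Section III describes the error model, and Section IV states the results. Examples and conclusions follow in Sections V and VI. All proofs are in the Appendices.

## II. Preliminaries

### A. Notations

On $\mathbb R^m$ and $\mathbb R^n$, the inner product $\langle x,y\rangle$ is the *average* of the products $x_iy_i$, and $\|x\|$ is its norm. Adjoints, orthonormality and singular values refer to these inner products. For example, $U^*=U^T/m$ for $U\in\mathbb R^{m\times k}$. On spaces of fixed dimension, $|\cdot|$ is the Euclidean norm and $e_a$ is a coordinate vector. The entrywise product is $\circ$.

Let $\Omega_{ij}\in\{0,1\}$ indicate the observed entries. For $Y\in\mathbb R^{m\times n}$, put
$$\|Y\|^2=\frac1{mn}\sum_{i,j}Y_{ij}^2,\qquad \|Y\|_\Omega^2=\frac1{pmn}\sum_{i,j}\Omega_{ij}Y_{ij}^2 .$$
Thus $\|X-M\|$ is the root mean square error (RMSE) of an estimate $M$.

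All objects depend on $n\to\infty$. An event holds with high probability (w.h.p.) if, for every $D$, its probability is at least $1-n^{-D}$ for large $n$. We use the following comparisons:

- $x\prec y$ means that $|x|\le n^\epsilon y$ w.h.p. for every $\epsilon>0$.
- $x\lesssim y$ means that $x\le Cy$ w.h.p., where $C$ depends only on $r$, $k$ and the constant $\gamma$ below.
- $x\asymp y$ means $x\lesssim y\lesssim x$.

Random objects are arbitrary functions of $\Omega$. They may be chosen in the worst way for each $\Omega$, so a bound for an arbitrary random choice holds for all choices simultaneously.

### B. Related Works

OR1MP fixes both factors of each rank-one term and refits one scalar per term. Its $k$th estimate satisfies [7]
$$\|X-M_k\|_\Omega\le\big(1-1/\min(m,n)\big)^{k/2}\|X\|_\Omega. \tag{1}$$
Given $U_{k-1}=[u_1,\dots,u_{k-1}]$, the $k$th outer iteration of AROMC [1, Eq. (8)] instead solves
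$$\min_{u,v,W}\ \|X-U_{k-1}W^T-uv^T\|_\Omega^2, \tag{2}$$
and sets $u_k=u$ and $M_k=U_{k-1}W^T+uv^T$. From now on, $M_k$ denotes this estimate. Only the span of the basis matters, so we orthonormalize it.

As in the error comparison of [1], each iteration returns a global minimizer of (2). We prove that one exists, and we allow any choice among minimizers. We do not analyze the inner alternating solver.

## III. Proposed Error Model

Fix $r\ge2$ and $\gamma\in(0,1)$. Let $X$ be deterministic, with singular value decomposition (SVD)
$$X=ASB^T=\sum_{a=1}^r s_a\alpha_a\beta_a^T,\qquad s_1\ge\cdots\ge s_r>0, \tag{3}$$
where $A^*A=B^*B=I$. The following assumptions hold throughout.

Assumption 1: *The $\Omega_{ij}$ are independent Bernoulli variables with mean $p\in[n^{\gamma-1},1-\gamma]$, and $\gamma\le m/n\le1/\gamma$.*

Assumption 2: *The entries of $A$ and $B$ have magnitude at most $n^{o(1)}$.*

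Assumption 3: *The Gram matrix of the vectors $\beta_a\circ\beta_b$, $a\le b$, has eigenvalues in $[\gamma,1/\gamma]$.*

Assumption 2 is incoherence. Assumption 3 makes the components interact, and excludes, for example, right singular vectors with disjoint supports. For small $\gamma$, both hold with probability tending to one for uniformly random singular vectors. In that case the overlaps $\theta_{ab}=\|\beta_a\circ\beta_b\|$, $a\ne b$, tend to one.

Define
$$\delta=\sqrt{\frac{1-p}{pn}},\qquad Z_{ij}=\frac{\Omega_{ij}-p}{\sqrt{np(1-p)}},\qquad Z'=\frac nmZ^T . \tag{4}$$
Then $\sqrt{\gamma/n}\le\delta\le n^{-\gamma/2}$, and
$$\frac{\Omega_{ij}}{pn}=\frac1n+\delta Z_{ij},\qquad \frac{\Omega_{ij}}{pm}=\frac1m+\delta Z'_{ji}. \tag{5}$$

Let $\Pi_k=I-U_kU_k^*$ and $E_k=\Pi_kAS$. Since $W$ is free in (2), we may replace $X$ there by $E_{k-1}B^T$. The unexplained part of $X$ therefore always has rank at most $r$.

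To describe its singular values, merge the $r-1$ sequences
$$s_b,\ \delta s_b,\ \delta^2s_b,\ \dots\qquad(b=2,\dots,r) \tag{6}$$
into one list $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_0=s_1$. Let the multiset $\Lambda_k$ consist of $\lambda_k$ and the first remaining term of each sequence after $\lambda_1,\dots,\lambda_k$ have been removed. Then $\Lambda_0=\{s_1,\dots,s_r\}$, and $\Lambda_k$ arises from $\Lambda_{k-1}$ by the rule
$$\{\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_r\}\ \longmapsto\ \{\sigma_2,\dots,\sigma_r,\ \delta\sigma_2\}. \tag{7}$$
The two largest members of $\Lambda_k$ are $\lambda_k$ and $\lambda_{k+1}$. The product of its $r-1$ smallest members is
$$\delta^ks_2\cdots s_r. \tag{8}$$

**Remark 1.** With full observations, an iteration simply deletes the largest singular value. Rule (7) says that with missing entries it also creates a new one. The new value is proportional to the *second* largest singular value, because the components that are still unfitted are what perturb the vector being frozen.

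## IV. Theoretical Analysis

We first analyze one iteration and establish (7). We then derive the recovery error and its consequences for complexity.

### A. Basic Properties

Every iteration uses the same $\Omega$. We handle this dependence with tree expansions, a standard tool for message passing algorithms [13], [14], where Hermite polynomials also arise. Related moment bounds are used for matrix completion in [5].

A *tree vector* is obtained from deterministic vectors with entries of magnitude at most $n^{o(1)}$ by a fixed number of entrywise products and multiplications by $Z$ or $Z'$. A random vector $x$ is *tame* if, for every $D$, there are a fixed number of tree vectors $t_l$ and random scalars $\kappa_l\prec1$ such that $\|x-\sum_l\kappa_lt_l\|\prec n^{-D}$.

A matrix with a fixed number of columns is tame if its columns are. An $m\times n$ matrix is tame if it is a sum of a fixed number of outer products of tame vectors. We write $\mathcal O(\rho)$ for $\rho$ times a tame object. For scalars, arrays of fixed size and polynomials of bounded degree, $\mathcal O(\rho)$ means that the norm is $\prec|\rho|$.

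The sampling fluctuation of row $i$ is the symmetric $r\times r$ matrix
$$\Xi_i=\sum_jZ_{ij}B_{j,:}^TB_{j,:}.$$
Let $\Xi$ be a centered Gaussian symmetric matrix with the same covariance. For polynomials in $\Xi$, let $\langle\cdot,\cdot\rangle_G$ and $\|\cdot\|_G$ be the $L^2$ inner product and norm. By Assumption 3, this norm is uniformly equivalent to the coefficient norm in bounded degree. A product of nonzero polynomials is nonzero, so compactness gives
$$\|fg\|_G\asymp\|f\|_G\|g\|_G \tag{9}$$
for scalar polynomials of bounded degree. For an $\mathbb R^r$-valued polynomial $f$, define $\mathrm{ev}(f)\in\mathbb R^m$ by $\mathrm{ev}(f)_i=A_{i,:}f(\Xi_i)$.

**Proposition 1.** *(a) The operator norms of $Z$ and $Z'$, and the largest entry of a tame vector, are $\prec1$. Tameness is preserved by sums, entrywise products, $Z$, $Z'$ and scalar factors $\prec1$.*

*(b) If $Y\in\mathbb R^{m\times n}$ is tame, then $\|Y\|_\Omega^2=\|Y\|^2+\mathcal O(\delta)$.*

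*(c) If $f,g$ have bounded degree and random coefficients, then $\mathrm{ev}(f)=\mathcal O(\|f\|_G)$ and*
$$\langle \mathrm{ev}(f),\mathrm{ev}(g)\rangle=\langle f,g\rangle_G+\mathcal O(\delta\|f\|_G\|g\|_G). \tag{10}$$

Problem (2) is unregularized, so its infimum could be approached by vectors with a few huge entries. We exclude this with the help of a known lemma.

**Lemma 1.** *(Coherence reducing reweighting) [15, Lemma 1] For any $m\times K$ matrix and $t>0$, the rows can be multiplied by weights in $[0,1]$, at most $K/t$ of them different from one, so that all leverage scores are at most $t$.*

Leverage scores are the diagonal entries of the orthogonal projector onto the column space.

**Proposition 2.** *Let $U\in\mathbb R^{m\times(k-1)}$ and $E\in\mathbb R^{m\times r}$ be tame, with $U^*U=I$, $U^*E=0$ and $\|E\|_{\rm op}=1$. Then w.h.p.*
$$F(u,v,W)=\|EB^T-UW^T-uv^T\|_\Omega^2 \tag{11}$$
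*attains its minimum. Every minimizer can be reparameterized, preserving $UW^T+uv^T$ and the span of $[U,u]$, so that $u,v,W$ are tame and $[U,u]$ is orthonormal.*

The next result expands such a minimizer. It needs no spectral gap, and the errors in (13) and (14) scale with $\sigma_2$, however small that is.

**Proposition 3.** *Suppose also that $E$ has tame left singular vectors and singular values $1=\sigma_1\ge\cdots\ge\sigma_r>0$. For a minimizer as above, put*
$$c=E^*u,\quad d=B^*v,\quad Q=I-\frac{dc^T}{c^Td},\quad \Pi=I-UU^*-uu^*,\quad E'=\Pi E.$$
*Then*
$$|c|=1+\mathcal O(\delta),\qquad d=c+\mathcal O(\delta),\qquad u=Ec+\mathcal O(\delta). \tag{12}$$
*The maps $E'$ and $E$ agree on $c^\perp$, where their singular values are $(1+\mathcal O(\delta))\sigma_a$, $a=2,\dots,r$. With $z_i=E_{i,:}Q\,\Xi_ic$,*
$$E'd=-\delta\,\Pi z+\mathcal O(\delta^2\sigma_2), \tag{13}$$
$$E'=EQ+\mathcal O(\delta\sigma_2),\qquad EB^T-UW^T-uv^T=EQB^T+\mathcal O(\delta\sigma_2). \tag{14}$$

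The new direction (13) could conceivably lie close to the directions already present. A cofactor identity shows that this does not happen.

**Proposition 4.** *For each fixed $k$, w.h.p. the first $k$ iterations have minimizers. The basis $U_k$ and the left singular vectors of $E_k$ are tame. The $a$th singular value of $E_k$ is $\asymp$ the $a$th largest member of $\Lambda_k$.*

### B. Recovery Error

**Theorem 1.** *For each fixed $k\ge1$ and every choice of minimizers,*
$$\|X-M_k\|\asymp\lambda_k. \tag{15}$$
*Moreover, $\max_{i,j}|(X-M_k)_{ij}|\prec\lambda_k$ and $\|X-M_k\|_\Omega=(1+\mathcal O(\delta))\|X-M_k\|$.*

Thus the observed residual estimates the true RMSE to relative accuracy $\mathcal O(\delta)$. The error is not zero at $k=r$, although a joint rank-$r$ fit has zero residual. For separated singular values, we obtain its leading constant.

**Theorem 2.** *If $s_{a+1}\le(1-\gamma)s_a$ for all $a<r$ and $s_r\ge\gamma s_2$, then*
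$$\|X-M_r\|^2=(1+\mathcal O(\delta))\,\frac{1-p}{pn}\sum_{a<b}\theta_{ab}^2s_b^2 . \tag{16}$$

For rank two, every iteration has a closed form. Let $H_\ell$ be the monic Hermite polynomials, so that $H_0=1$, $H_1(x)=x$ and $H_{\ell+1}=xH_\ell-\ell H_{\ell-1}$.

**Theorem 3.** *Let $r=2$ and $s_2\le(1-\gamma)s_1$. Put $\theta=\theta_{12}$, $\xi=Z(\beta_1\circ\beta_2)/\theta$ and $f_\ell=\alpha_2\circ H_\ell(\xi)$. Let $\pi(k)=2$ for odd $k$ and $\pi(k)=1$ for even $k$. Then, for each fixed $k$,*
$$u_1=\pm\alpha_1+\mathcal O(\delta),\qquad u_k=\pm\frac{f_{k-2}}{\sqrt{(k-2)!}}+\mathcal O(\delta)\quad(k\ge2), \tag{17}$$
$$X-M_k=s_2(-\theta\delta)^{k-1}f_{k-1}\beta_{\pi(k)}^T+\mathcal O(s_2\delta^k). \tag{18}$$
*In particular,*
$$\|X-M_k\|=(1+\mathcal O(\delta))\,s_2(\theta\delta)^{k-1}\sqrt{(k-1)!}. \tag{19}$$

**Remark 2.** The vectors $u_3,u_4,\dots$ in (17) are asymptotically orthogonal to the column space of $X$. They serve to cancel the sampling errors stored in the earlier vectors. By (19), iteration $k+1$ multiplies the error by about $\theta\delta\sqrt k$. Hence the constants in (15) must depend on $k$.

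### C. Iteration and Sample Complexity

At most $(r-1)\ell$ terms of (6) exceed $s_2\delta^\ell$. Theorem 1 therefore gives
$$\|X-M_k\|\lesssim s_2\,\delta^{\lfloor (k-1)/(r-1)\rfloor}, \tag{20}$$
and this is sharp when $s_r\asymp s_2$. An RMSE of order $s_2n^{-D}$ is reached within $1+(r-1)\lceil2D/\gamma\rceil$ iterations, whatever the condition number.

If $\delta s_2\le s_r$, then $\lambda_r=\delta s_2$, and otherwise $\lambda_r\ge s_r$. Consequently, $r$ iterations resolve the weakest component, in the sense that $\|X-M_r\|/s_r\to0$ in probability, if and only if
$$pn\,(s_r/s_2)^2\to\infty. \tag{21}$$
The largest singular value plays no role in this threshold.

## V. Illustrative Examples

Table I evaluates Theorem 1 for three spectra with $s_2=1$ and arbitrary $s_1\ge1$. Its entries are asymptotic orders, not simulation results.

TABLE I: Order of the RMSE after $k$ iterations

| Spectrum | $k=1$ | 2 | 3 | 4 | 5 | 6 | 7 |
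|---|---|---|---|---|---|---|---|
| $r=2$ | $1$ | $\delta$ | $\delta^2$ | $\delta^3$ | $\delta^4$ | $\delta^5$ | $\delta^6$ |
| $r=4,\ s_3=s_4=1$ | $1$ | $1$ | $1$ | $\delta$ | $\delta$ | $\delta$ | $\delta^2$ |
| $r=3,\ s_3=\delta^{5/2}$ | $1$ | $\delta$ | $\delta^2$ | $\delta^{5/2}$ | $\delta^3$ | $\delta^{7/2}$ | $\delta^4$ |

In the second row, the error drops sharply at the true rank, and drops of the same order recur at $2r-1,3r-2,\dots$. In the third row, (21) fails. The first sharp drop occurs at $k=2$, and the first three errors have the same orders as for a rank-two matrix.

## VI. Conclusion

Under random sampling, AROMC behaves like a truncated SVD of a matrix in which every singular value except the first is followed by a geometric sequence with ratio $\delta$. Freezing prevents exact recovery at the true rank, while refitting the weights gains a factor of order $\delta$ within every $r-1$ further iterations. Noisy data, a growing number of iterations and convergence of the inner solver remain outside this analysis.

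## Appendix A: Proof of Proposition 1

The $Z_{ij}$ are independent and centered, with variance $1/n$ and $|Z_{ij}|\le\delta/\gamma\le1$ for large $n$. The matrix Bernstein inequality [16] gives the operator norm bounds. Also, $\mathbb E|Z_{ij}|^q\le1/n$ for $q\ge2$.

Let $t$ be a tree vector. Then $t_i^{2q}$ is a sum over the labelings of a fixed rooted tree by row and column indices, with root label $i$. Each term is a product of one entry of $Z$ per edge and a deterministic factor of size at most $n^{o(1)}$. Its expectation vanishes unless every entry of $Z$ that occurs in it occurs at least twice.

Group the labelings by their pattern of coincidences. If $e$ distinct entries occur, they form a connected bipartite graph with at most $e$ vertices besides the root. The group thus contributes at most $\max(m,n)^en^{-e}n^{o(1)}$. Hence $\mathbb Et_i^{2q}\le n^{o(1)}$ for every $q$. Markov's inequality and a union bound give $\max_i|t_i|\prec1$. The rest of (a) follows from the definition of tameness, because $\max_i|x_i|\lesssim\sqrt n\|x\|$.

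By (5), $(pmn)^{-1}\sum\Omega_{ij}x_iy_j=\langle x,\mathbf 1\rangle\langle y,\mathbf 1\rangle+\delta\langle x,Zy\rangle$. Applying this to each outer product in $Y\circ Y$ gives (b).

The first claim in (c) follows by expanding $f$ in monomials. By bilinearity, (10) reduces to evaluating $m^{-1}\sum_iA_{ia}A_{ib}h(\Xi_i)$ for a fixed monomial $h$. The $\Xi_i$ are independent and identically distributed. By the moment bounds above, the $2q$th central moment of this average is at most $n^{o(1)}m^{-q}$. It therefore equals $\mathbf 1_{a=b}\mathbb Eh(\Xi_1)+\mathcal O(\delta)$.

The joint cumulants of order $q\ge3$ of the entries of $\Xi_1$ are bounded by $n^{1+o(1)}\mathbb E|Z_{11}|^q\le n^{o(1)}\delta$. The first two cumulants agree with those of $\Xi$. Hence $\mathbb Eh(\Xi_1)=\mathbb Eh(\Xi)+\mathcal O(\delta)$. ∎

## Appendix B: Proof of Proposition 2

Put $Y_0=EB^T$. Its best rank-one approximation is tame, so Proposition 1(b) gives
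$$\inf F\le\|Y_0\|^2-1+\mathcal O(\delta). \tag{22}$$
Fix $D\ge3$ and any random triple with $F(u,v,W)\le\inf F+n^{-D}$. Write $Y=Y_0-UW^T-uv^T$ and $w_j=(W_{j,:},v_j)^T\in\mathbb R^k$.

Let $\tau=\delta^{-1/100}$. For a tame *reference* $(u^\circ,w^\circ)$, define
$$x_i=\min(|u_i-u_i^\circ|,\tau),\qquad y_j=\min(|w_j-w_j^\circ|,\tau),\qquad N=\|x\|^2+\|y\|^2 .$$
The clipped distance $\sqrt N$ satisfies the triangle inequality. We find a reference with small $N$ and then improve it repeatedly.

*Step 1: A first reference.* We discard a few rows and columns to avoid assuming incoherence of the fit, an idea also used in [17]. Let $\eta=\delta^{1/4}$ and $K=r+k$. Apply Lemma 1 to $[E,U,u]$ with $t=K/(\eta m)$, obtaining weights $\omega_i$. At most $\eta m$ of them differ from one.

An orthonormal basis $L$ of the reweighted column space has $|L_{i,:}|^2\le K/\eta$. Its columns therefore satisfy $\sum_{a,b}\|L_{:,a}\circ L_{:,b}\|^2\le K^2/\eta$. By (5), the matrices $C_j=(pm)^{-1}\sum_i\Omega_{ij}L_{i,:}^TL_{i,:}$ obey
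$$\frac1n\sum_j\|C_j-I\|_F^2\prec\delta^2/\eta .$$
Thus w.h.p. $C_j\succeq(1-\eta)I$ for all but $\eta n$ columns.

Let $\flat$ denote setting to zero these exceptional columns and the rows with $\omega_i\ne1$, and likewise the corresponding entries of the factors. Each $\omega\circ Y_{:,j}$ lies in the span of $L$, so $(1-\eta)\|Y^\flat\|^2\le\|Y\|_\Omega^2$. Tameness gives $\|Y_0^\flat-Y_0\|\prec\eta^{1/2}$ and $\|U^\flat-U\|_{\rm op}\prec\eta^{1/2}$.

Subtract a combination of the columns of $U$ from $u$, adjusting $W$, so that $u^\flat\perp U^\flat$. Split $Y^\flat$ along the span of $U^\flat$ and its orthogonal complement. Since $U^*E=0$, (22) yields
$$\|Y_0-u^\flat v^{\flat T}\|^2+\|U^\flat W^{\flat T}\|^2\le\|Y_0\|^2-1+\mathcal O(\eta^{1/2}).$$
In particular $u^\flat\ne0$. Rescale $u$ and $v$ so that $\|u^\flat\|=1$, and put $c=E^*u^\flat$, so $|c|\le1$. The first term above equals $\|Y_0\|^2-|c|^2+\|v^\flat-Bc\|^2$. Hence
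$$1-|c|^2+\|v^\flat-Bc\|^2+\|U^\flat W^{\flat T}\|^2\prec\delta^{1/8}.$$
Also $\|u^\flat-Ec\|^2\le1-|c|^2$. The reference $(u^\circ,v^\circ,W^\circ)=(Ec,Bc,0)$ thus has $N\prec\delta^{1/8}+\tau^2\eta\prec\delta^{1/8}$.

Now take any tame reference with $N\prec\delta^{1/8}$. Clipping is inactive between tame references, so this one is within $o(1)$ of the first in norm. Consequently $\|v^\circ\|=1+o(1)$, and $\bar U^\circ=[U,u^\circ]$ has Gram matrix $I+o(1)$.

*Step 2: Removing large entries.* Call row $i$ bad if $|u_i-u_i^\circ|>\tau$, and column $j$ bad if $|w_j-w_j^\circ|>\tau$. Let $\nu$ be the fraction of bad rows plus the fraction of bad columns. Reset the bad $u_i$ and $w_j$ to their reference values. Call the result $(\tilde u,\tilde w)$, with residual $\tilde Y$ and objective value $\tilde F$.

Choose $1\le\mu\prec1$ bounding all $|\bar U^\circ_{i,:}|$, all $|w_j^\circ|$ and the entries of the reference residual. With $h_i=u_i-u_i^\circ$ and $g_j=w_j-w_j^\circ$, the fit differs from the reference fit by
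$$\Delta_{ij}=h_iv_j^\circ+\bar U^\circ_{i,:}g_j+h_i(g_j)_k .$$
For a bad row $i$ and every $j$,
$$|\Delta_{ij}|\ge\tau|v_j^\circ|-2\tau y_j .$$
Indeed, if $|g_j|\ge|v_j^\circ|$, the right side is nonpositive. Otherwise $y_j=|g_j|$ and $|\Delta_{ij}|\ge\tau(|v_j^\circ|-y_j)-\mu y_j$.

Moreover, $|Y_{ij}|\ge|\Delta_{ij}|-\mu$ and $|\tilde Y_{ij}|\le\mu+\mu y_j$. In a bad row we therefore have
$$\tfrac12Y_{ij}^2-\tilde Y_{ij}^2\ge\tfrac16\tau^2(v_j^\circ)^2-4\tau^2y_j^2-3\mu^2. \tag{23}$$
The same argument gives (23) in a bad column, with $x_i$ in place of $y_j$ and $\bar U^\circ_{i,:}g_j/|g_j|$ in place of $v_j^\circ$.

Sum these inequalities over the observed entries of the bad rows and bad columns, and divide by $pmn$. Every changed entry is counted once or twice, so the left side is at most $F-\tilde F$.

By (5) and tameness, $(pn)^{-1}\sum_j\Omega_{ij}(v_j^\circ)^2=1+o(1)$ for every row. Similarly, the sampled Gram matrix of $\bar U^\circ$ is $I+o(1)$ for every column. Again by (5),
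$$\frac1{pmn}\sum_{i\text{ bad}}\sum_j\Omega_{ij}y_j^2\le\nu N+\delta\|Z\|_{\rm op}\,\tau\sqrt{\nu N},$$
and the analogous bound holds for columns. It follows that
$$F-\tilde F\ge\tfrac18\tau^2\nu-\mathcal O(\tau^3\delta\sqrt{\nu N})\ge\tfrac1{10}\tau^2\nu-\mathcal O(\tau^4\delta^2N).$$
Put $\varepsilon^2=\tau^4\delta^2N+n^{-D}$. Since $F\le\inf F+n^{-D}$,
$$\tau^2\nu\prec\varepsilon^2,\qquad \tilde F-\inf F\prec\varepsilon^2. \tag{24}$$

*Step 3: Improving the reference.* Let $\tilde U=[U,\tilde u]$, and define
$$\zeta_i=\frac1{pn}\sum_j\Omega_{ij}\tilde Y_{ij}\tilde v_j,\qquad \zeta'_j=\frac1{pm}\sum_i\Omega_{ij}\tilde Y_{ij}\tilde U_{i,:}^T.$$
All entries of $\tilde U$ and $\tilde w$ have magnitude at most $2\tau$. Replacing $\tilde u$ by $\tilde u+\zeta/(8\tau^2)$ therefore lowers the objective by at least $\|\zeta\|^2/(8\tau^2)$. By (24), $\|\zeta\|\prec\tau\varepsilon$. Varying $\tilde w$ gives $\|\zeta'\|\prec\tau\varepsilon$ in the same way.

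By (5),
$$\zeta=EB^*\tilde v-U\tilde W^*\tilde v-\|\tilde v\|^2\tilde u+\delta\,\Phi(\tilde u,\tilde w),$$
$$\zeta'_j=\tilde U^*EB_{j,:}^T-\tilde U^*\tilde U\tilde w_j+\delta\,\Phi'_j(\tilde u,\tilde w).$$
Here $\Phi$ and each of the $k$ components of $\Phi'$ are fixed sums of terms $\pm z_1\circ Z(z_2\circ z_3)$, or the same with $Z'$. Each $z_l$ is a column of $E$, $B$, $U$ or of the arguments. The difference between such a term at $(\tilde u,\tilde w)$ and at the reference is
$$(\tilde z_1-z_1^\circ)\circ Z(z_2^\circ\circ z_3^\circ)+\tilde z_1\circ Z(\tilde z_2\circ\tilde z_3-z_2^\circ\circ z_3^\circ),$$
whose norm is $\prec\tau^2\sqrt N$.

Define a new reference by
$$u'=\frac{EB^*\tilde v-U\tilde W^*\tilde v+\delta\Phi(u^\circ,w^\circ)}{\|\tilde v\|^2},\qquad w'_j=(\tilde U^*\tilde U)^{-1}\big(\tilde U^*EB_{j,:}^T+\delta\Phi_j'(u^\circ,w^\circ)\big).$$
We have $\|\tilde v\|=1+o(1)$ and $\tilde U^*\tilde U=I+o(1)$. Thus $(\tilde u,\tilde w)$ enters only through bounded scalar coefficients, and the new reference is tame. Its distance from $(\tilde u,\tilde w)$ is $\prec\tau\varepsilon+\delta\tau^2\sqrt N\prec\tau\varepsilon$. Together with (24), its squared clipped distance from $(u,w)$ satisfies
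$$N'\prec\tau^2\varepsilon^2\le\delta N+n^{1-D}.$$

*Step 4: Conclusion.* Since $\delta\le n^{-\gamma/2}$, a fixed number of repetitions gives $N\prec n^{1-D}$. No entry is then clipped. So $(u,w)$ is at distance $\prec n^{(1-D)/2}$ from a tame pair, and w.h.p. its entries have magnitude at most $n$.

If the infimum were not attained, we could have chosen a triple whose value is smaller than every value on this compact set. This is a contradiction. For an exact minimizer, the argument applies to every $D$ with the same reparameterization, which proves tameness. Finally, $[U,u]$ has Gram matrix $I+o(1)$, so orthonormalizing it preserves tameness. ∎

## Appendix C: Proof of Proposition 3

Let $\bar U=[U,u]$ and $G=[W,v-Bc]$. Then $E'=E-uc^T$, and the residual is the tame matrix $R=E'B^T-\bar UG^T$. We use (5) in the normal equations for the columns and for the rows, and apply $\Pi$ to the latter. This gives
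$$G_{j,:}=\delta\sum_iZ'_{ji}R_{ij}\bar U_{i,:},\qquad E'd=-\delta\,\Pi\Big(\sum_jZ_{ij}R_{ij}v_j\Big)_i . \tag{25}$$
Thus $G$ and $E'd$ are $\mathcal O(\delta)$. In particular, $v=Bc+\mathcal O(\delta)$ and $d=c+\mathcal O(\delta)$.

We have $|c|\le1$ and $\|R\|^2\ge\|EB^T\|^2-|c|^2$. Proposition 1(b) and (22) give $|c|=1+\mathcal O(\delta)$. The identity $(c^Td)u=Ed-E'd$ completes the proof of (12).

Clearly $E'=E$ on $c^\perp$. By interlacing, the singular values $\sigma'_2\ge\cdots\ge\sigma'_r$ of this restriction satisfy $\sigma_a'\ge\sigma_a$. Their product obeys
$$\prod_{a\ge2}\sigma_a'^2=\det(E^*E)\,\frac{c^T(E^*E)^{-1}c}{|c|^2}\le\frac1{|c|^2}\prod_{a\ge2}\sigma_a^2,$$
because $c^T(E^*E)^{-1}c$ is the squared norm of the projection of $u$ onto the range of $E$. Hence $\sigma_a'=(1+\mathcal O(\delta))\sigma_a$.

The matrix $Q$ is a bounded projection onto $c^\perp$, so $\|EQ\|_{\rm op}\asymp\sigma_2$. Since the left singular vectors of $E$ are tame, $EQ=\mathcal O(\sigma_2)$. Now
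$$E'=EQ+\frac{(E'd)c^T}{c^Td},\qquad R=EQB^T+\frac{(E'd)(Bc)^T}{c^Td}-\bar UG^T. \tag{26}$$
Insert (26) into (25), treating $\bar U,v,c,d$ as coefficients. For $\chi=(E'd,G)$, this gives a linear equation $\chi=\mathcal O(\delta\sigma_2)+\delta\mathcal L\chi$.

Each term of $\mathcal L$ is composed of $\Pi$, $Z$, $Z'$ and entrywise multiplications by tame vectors. Hence $\mathcal L$ has norm $\prec1$ and preserves tameness. Truncating the Neumann series at an arbitrarily large fixed order shows that $\chi=\mathcal O(\delta\sigma_2)$. Then (26) gives (14). Substituting (14) and $v=Bc+\mathcal O(\delta)$ into (25) gives (13). ∎

## Appendix D: Proofs of Proposition 4 and Theorem 1

For a vector or matrix polynomial $f$, put $\hat f(\Xi)=S^{-1}f(\Xi/\delta)$. We construct an $r\times r$ polynomial matrix $T_k$ and vector polynomials $\phi_1,\dots,\phi_k$, all of degree at most $k$, together with unit vectors $c_1,\dots,c_k$. They have four properties.

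(i) $E_kx=\mathrm{ev}(T_kx)+\mathcal O(\delta\|T_kx\|_G)$ for every random $x\in\mathbb R^r$.

(ii) The singular values of $x\mapsto T_kx$, in the norm $\|\cdot\|_G$, are $\asymp$ the corresponding members of $\Lambda_k$.

(iii) For $t\le k$, we have $u_t=\mathrm{ev}(\phi_t)+\mathcal O(\delta)$, $\|\phi_t\|_G\lesssim1$ and $\|\hat\phi_t\|_G\lesssim1/\lambda_{t-1}$.

(iv) $\hat T_k=P_1\cdots P_k+\mathcal O(\delta)$, where $P_t=(I-c_tc_t^T)(I-\Xi c_tc_t^T)$.

By (i) and Proposition 1(c), $\|E_kx\|=(1+\mathcal O(\delta))\|T_kx\|_G$ uniformly in $x$, and the left singular vectors of $E_k$ are tame. Hence (i)–(iii) imply Proposition 4. For $k=0$, take $T_0=S$.

*Step 1: Construction.* Assume the properties for $E=E_{k-1}$ and $T=T_{k-1}$. Let $\sigma_1\ge\cdots\ge\sigma_r$ be the singular values of $E$, so that $\sigma_1\asymp\lambda_{k-1}$ and $\sigma_2\asymp\lambda_k$. Apply Propositions 2 and 3 to $E/\sigma_1$, obtaining a minimizer and $c,d,Q$. Put $c_k=c/|c|$ and $\phi_k=Tc/\sigma_1$. Property (iii) follows from (12) and the boundedness of $\hat T$.

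Let $f=TQ\,\Xi c$. Then $\|f\|_G\lesssim\sigma_2$, and (i) shows that the vector $(E_{i,:}Q\,\Xi_ic)_i$ equals $\mathrm{ev}(f)+\mathcal O(\delta\sigma_2)$. Define
$$\psi=-\delta\Big(f-\sum_{t\le k}\langle u_t,\mathrm{ev}(f)\rangle\phi_t\Big),\qquad T_k=TQ+\frac{\psi c^T}{c^Td}.$$
Then $T_k=T$ on $c^\perp$ and $T_kd=\psi$. By (13),
$$E_kd=\mathrm{ev}(\psi)+\mathcal O(\delta^2\sigma_2),\qquad\|\psi\|_G\lesssim\delta\sigma_2. \tag{27}$$
The inner products in the definition of $\psi$ have magnitude $\lesssim\sigma_2\lesssim\lambda_{t-1}$. Thus (iii) gives $\hat\psi=-\hat TQ\,\Xi c+\mathcal O(\delta)$. By (12), $\hat T_k=\hat TP_k+\mathcal O(\delta)$, which proves (iv).

*Step 2: A volume bound.* The cofactor matrix is multiplicative and satisfies
$$Ly_1\times\cdots\times Ly_{r-1}=\mathrm{cof}(L)\,(y_1\times\cdots\times y_{r-1}),$$
where $\times$ is the cross product of $r-1$ vectors. For $r=2$, this is rotation by a right angle. From $\mathrm{cof}(I-xy^T)=(1-y^Tx)I+yx^T$, we obtain
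$$\mathrm{cof}(P_t)\,y=\ell_t(y)\,c_t,\qquad \ell_t(y)=c_t^Ty+c_t^T\Xi(I-c_tc_t^T)y .$$
The two terms of $\ell_t(y)$ are orthogonal in $L^2$, so Assumption 3 gives $\|\ell_t(y)\|_G\asymp|y|$. By (9), the polynomial
$$\mathrm{cof}(P_1\cdots P_k)\,y=\ell_1(c_2)\cdots\ell_{k-1}(c_k)\,\ell_k(y)\,c_1$$
has norm $\asymp|y|$. Its degree is at most $k$. By (iv), some monomial of degree at most $k$ therefore has a coefficient of size $\gtrsim|y|$ in $\mathrm{cof}(\hat T_k)y$.

Now $T_k(\Xi)=S\hat T_k(\delta\Xi)$, and $\mathrm{cof}(S)$ is diagonal with entries at least $s_2\cdots s_r$. Tracking that coefficient, and using (8) for $k-1$, we get
$$\|\mathrm{cof}(T_k)\,y\|_G\gtrsim\delta^ks_2\cdots s_r|y|\asymp\delta\sigma_2\cdots\sigma_r|y|\qquad\text{for all }y. \tag{28}$$

*Step 3: The new direction is independent.* By Proposition 3 and (i), $c^\perp$ has an orthonormal basis $y_2,\dots,y_r$ with $Ty_a=\rho_ag_a$, where $\rho_a\asymp\sigma_a$ and the $g_a$ are orthonormal polynomials. Write
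$$\psi=\sum_{a\ge2}\kappa_ag_a+\psi_\perp,$$
with $\psi_\perp$ orthogonal to every $g_a$. By (27), $|\kappa_a|\lesssim\delta\sigma_2$.

Consider the $r-1$ vectors $d-(\kappa_2/\rho_2)y_2,\ y_3,\dots,y_r$. Their cross product $y$ satisfies $|y|\ge|c_k^Td|\gtrsim1$. The cross product of their images under $T_k$ is
$$\psi_\perp\times\rho_3g_3\times\cdots\times\rho_rg_r,$$
whose norm is $\lesssim\|\psi_\perp\|_G\,\sigma_3\cdots\sigma_r$. Comparison with (28) and (27) gives $\|\psi_\perp\|_G\asymp\delta\sigma_2$.

It follows that, for $x=x_1d+\sum_{a\ge2}x_ay_a$,
$$\|T_kx\|_G\asymp|x_1|\delta\sigma_2+\sum_{a\ge2}|x_a|\sigma_a. \tag{29}$$
The basis $d,y_2,\dots,y_r$ is orthonormal up to $\mathcal O(\delta)$, so (29) and (7) prove (ii). Since $E_ky_a=Ey_a$ and $T_ky_a=Ty_a$, property (i) follows from its previous instance, (27) and (29). This proves Proposition 4.

*Step 4: The error.* By (14),
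$$X-M_k=E_{k-1}QB^T+\mathcal O(\delta\lambda_k)=E_kB^T+\mathcal O(\delta\lambda_k). \tag{30}$$
The matrix $E_{k-1}Q$ is $\mathcal O(\lambda_k)$ and has operator norm $\asymp\lambda_k$. This gives (15) and shows that $(X-M_k)/\lambda_k$ is tame. Parts (a) and (b) of Proposition 1 give the remaining claims of Theorem 1. ∎

## Appendix E: Proof of Theorem 2

Let $d_t$ be the vector $d$ of iteration $t$. We show by induction on $t\le r$ that, with suitable signs,
$$u_t=\alpha_t+\mathcal O(\delta),\qquad d_t=e_t+\mathcal O(\delta),\qquad E_t=\sum_{b>t}s_b\alpha_be_b^T+\mathcal O(\delta s_2). \tag{31}$$
The last formula is exact for $t=0$.

At iteration $t$, let $E$ be $E_{t-1}$ divided by its operator norm. Then (12) gives $E^*Ec=c+\mathcal O(\delta)$. By induction and $s_t\ge\gamma s_2$, the matrix $E^*E$ is within $\mathcal O(\delta)$ of a diagonal matrix with $t$th entry one and all other entries at most $(1-\gamma)^2$. Hence $c=\pm e_t+\mathcal O(\delta)$, which gives the first two formulas.

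For $a\le t$, we have $E_td_a=\Pi_tE_ad_a=\mathcal O(\delta s_2)$. For $b>t$, we have $E_te_b=s_b\Pi_t\alpha_b=s_b\alpha_b+\mathcal O(\delta s_2)$. Since $[d_1,\dots,d_t,e_{t+1},\dots,e_r]=I+\mathcal O(\delta)$, the third formula follows.

Equations (13), (14) and (31) now give
$$E_rd_a=\Pi_rE_ad_a=-\delta\,\Pi_r\sum_{b>a}s_b\,\alpha_b\circ Z(\beta_a\circ\beta_b)+\mathcal O(\delta^2s_2).$$
By (10), the sum has inner product $\mathcal O(\delta s_2)$ with every $\alpha_t$, so $\Pi_r$ may be dropped. Again by (10), its squared norm is $\sum_{b>a}\theta_{ab}^2s_b^2+\mathcal O(\delta s_2^2)$. Sum over $a$ and use $[d_1,\dots,d_r]=I+\mathcal O(\delta)$. Since $\lambda_r=\delta s_2$ for large $n$ and $\theta_{12}^2\ge\gamma$, (30) yields (16). ∎

## Appendix F: Proof of Theorem 3

By (10), the vectors $\alpha_1$ and $f_\ell/\sqrt{\ell!}$, for bounded $\ell$, are orthonormal up to $\mathcal O(\delta)$. Put $\epsilon_k=s_2(-\theta\delta)^{k-1}$, so that $|\epsilon_k|\asymp\lambda_k$. We prove (17) by induction together with
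$$d_k=e_{\pi(k+1)}+\mathcal O(\delta),\qquad E_k=\epsilon_kf_{k-1}e_{\pi(k)}^T+\mathcal O(\delta\epsilon_k), \tag{32}$$
for a suitable sign of $u_k$. The case $k=1$ is (31).

Assume these statements up to $k$. The off-diagonal entry of $\Xi_i$ is $\theta\xi_i$. Hence (13), (14) and (32) give
$$E_kd_k=\epsilon_{k+1}\Pi_k(\xi\circ f_{k-1})+\mathcal O(\delta\epsilon_{k+1}).$$

At iteration $k+1$, we have $c=E_k^*u_{k+1}/\|E_k\|_{\rm op}$. By (32) and (12), it equals $\pm e_{\pi(k)}+\mathcal O(\delta)$. Choose the positive sign. Then (12) gives $d_{k+1}=e_{\pi(k)}+\mathcal O(\delta)$ and proves (17) for $k+1$.

The Hermite recurrence reads $\xi\circ f_{k-1}=f_k+(k-1)f_{k-2}$, with the last term absent for $k=1$. Up to $\mathcal O(\delta)$, the projector $\Pi_{k+1}$ removes $f_{k-2}$ and preserves $f_k$. Therefore
$$E_{k+1}d_k=\Pi_{k+1}E_kd_k=\epsilon_{k+1}f_k+\mathcal O(\delta\epsilon_{k+1}).$$
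On the other hand, (13) gives $E_{k+1}d_{k+1}=\mathcal O(\delta\lambda_{k+1})=\mathcal O(\delta\epsilon_{k+1})$. The vectors $d_k$ and $d_{k+1}$ are within $\mathcal O(\delta)$ of $e_{\pi(k+1)}$ and $e_{\pi(k)}$, so (32) holds for $k+1$.

Finally, (30) and (32) give (18), and (10) gives (19). ∎
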